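# The Sample Complexity of Learning Temporal Dependence through Random Lags

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a collection of time series in which every observation reads a latent process at an independent random lag of at most $m$ steps. We ask how long a record is needed to learn the latent dynamics. Hosseini, Kannan, Zhang and Poovendran introduced a linear model of this kind, and left open both its sample complexity and the case of categorical data.

For categorical series driven by any two rapidly mixing hidden Markov chains, and sufficiently regular lag distributions, we prove that the number of samples needed to tell the two apart has exact order $m^\alpha$. The integer $\alpha$ is given by an explicit formula in the latent cumulants. Every positive integer occurs, and the direction of time always costs at least $m^3$. We then show that the cubic cost suffices, with the lag distribution unknown, to learn a finite Markov chain or a generic Gaussian vector autoregression. For $p$ series, the dependency graph costs $m^3\log p$. We prove matching lower bounds. Positive feedback from each observation to its own latent state lowers the cost of the graph to order $m$.

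## I. Introduction

Measurements often reach the observer after delays that vary and are not recorded. Hosseini et al. [1] modeled this by letting each observed variable read its latent state through a fresh random lag at every step. They proved that certain combinations of the system matrices are generically identifiable, and proposed a consistent estimator. They asked how many samples are required, and what can be done for binary and categorical series.

When lags are long, the observations arrive almost in random order on the time scale of the dynamics. The covariances are convolved with a kernel of width $m$. Undoing that convolution requires the lag distribution, and is very badly conditioned when the distribution is smooth. It is therefore unclear what the lags really cost, and whether statistics other than covariances can help. This paper answers both questions.

1. We determine the order in $m$ of the sample complexity for every pair of categorical latent models, with a converse that holds against all tests (Theorem 1).
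2. We show that Markov dynamics can be learned at cubic cost without knowing the lag distribution. This covers finite chains and generic Gaussian autoregressions (Theorem 2), and high-dimensional networks in polynomial time (Theorem 3). The exponent three is optimal (Corollary 1 and Theorem 4).
3. We show that the diagonal feedback assumed by the algorithm of [1] makes the problem easier: a linear cost is then enough (Theorem 5).

To see where the exponents come from, let one series be a noisy copy of another, one step later. The lags spread their cross-covariance into a bump of width $m$ and height $1/m$. Its squared norm is of order $1/m$, so about $m$ samples reveal the dependence. Exchanging cause and effect moves the bump by two steps. This changes each of its $m$ values by about $1/m^2$, which suggests $m^3$ samples. The main difficulty is to prove that no nonlinear statistic does better.

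Section II discusses earlier work, and Section III defines the models. Section IV derives equations that the lags leave intact. Section V gives the results and the algorithm, Section VI gives examples, and Section VII concludes. The longer proofs are in the Appendix.

## II. Related Work

Identifiability of autoregressions with hidden components is studied in [2], [3], and minimax rates under random subsampling in [4]. The effect of timing jitter on second-order statistics is classical [5]; the estimators of [6] concern jitter that is small relative to the sampling interval. Markov chains observed at random times [7], and the detection of irreversibility at coarse time resolution [8], have also been studied. In those two settings the observations keep their order.

The closest work concerns Hawkes processes. Achab et al. [9] learn a network from cumulants integrated over time. Trouleau et al. [10] show that these integrals are unchanged by random translations of the timestamps. The idea that integrated cumulants survive timing noise is theirs. We also need the moments of the cumulants in time, since the integrals cannot distinguish a process from its reversal. We know of no earlier matching bounds in terms of the lag range.

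Theorem 1 parallels a result in orbit recovery, where the first differing moment sets the sample complexity at high noise [11]. There the samples are independent, whereas we have one dependent trajectory. Our converse compares two mixtures through the ratio of their moment generating functions. That device comes from the low-degree bounds of [12], [13]; see also [14] for orthogonal expansions of permutation mixtures. The ratio can have poles. Our contribution to the method is to replace it by a product of local polynomials, and to control the error by a Lindeberg replacement. This gives a bound in total variation.

## III. Model and Problem Setup

We observe $x_1,\dots,x_T$, each with $p$ coordinates. The lags $\Theta_t(i)$ are i.i.d., independent of all other sources of randomness, with distribution $q$ on $\{0,\dots,m\}$. Thus $m$ is the $\theta_{\max}$ of [1]. Write $\|q\|^2=\sum_\theta q_\theta^2$, which is of order $1/m$ for well-spread lags. All processes are stationary. Constants $C,c>0$ may depend on the latent models and on stated regularity constants, but not on $m$ or $T$.

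**Linear model.** The model of [1] is

$$z_t=Az_{t-1}+Bx_{t-1}+v_t,\qquad x_t=z_{t-\Theta_t}+Dx_{t-1}+w_t.\tag{1}$$

The $i$-th coordinate of $z_{t-\Theta_t}$ is $z_{t-\Theta_t(i)}(i)$. The noises are independent, white and Gaussian, with covariances $\Sigma_V,\Sigma_W\succ0$. Except in Theorem 5, we take $B=D=0$ and $A$ stable. A known $D$ can simply be subtracted. Put $\Gamma(k)=\mathbb E[z_kz_0^T]$.

**Categorical model.** Let $z_t$ be a Markov chain on a standard Borel space, with invariant law $\pi$. We assume that, for $k\ge1$, the law of $(z_0,z_k)$ has a density with respect to $\pi\otimes\pi$ that lies within $Ce^{-ck}$ of $1$. Every finite irreducible aperiodic chain qualifies. Given the chain and the lags, the symbols $x_t(i)\in\{0,\dots,n\}$ are independent, and

$$\Pr(x_t(i)=b\mid z,\Theta)=W_i(b\mid z_{t-\Theta_t(i)})\ \ge\ \underline W>0 .$$

For a label $\ell=(i,b)$ with $b\ge1$, define

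$$\nu_s(\ell)=W_i(b\mid z_s),\qquad \bar\nu=\mathbb E\nu_s,\qquad \mu_t=\sum_\theta q_\theta\nu_{t-\theta}.$$

Given $z$ alone, the symbols are independent with probabilities $\mu_t$.

Let $\kappa_{\boldsymbol\ell}(s_1,\dots,s_k)$ be the joint cumulant of $\nu_{s_1}(\ell_1),\dots,\nu_{s_k}(\ell_k)$. Across the largest gap between the times, the joint law is exponentially close to a product law, for which the cumulant vanishes. Hence, for each $k$,

$$|\kappa_{\boldsymbol\ell}(\mathbf s)|\le Ce^{-c\operatorname{diam}(\mathbf s)}.\tag{2}$$

The same argument applies to the chain, or its reversal, conditioned on its starting state.

## IV. System Equations

We first construct two statistics whose means are nearly independent of $q$. Let $f_t=f(x_t(i))$ and $g_t=g(x_t(j))$. In the linear model, $f$ and $g$ are smooth with bounded derivatives. Let $\bar f(z)$ and $\bar g(z)$ be their expected values on a noisy reading of the state $z$, and put $\gamma(k)=\operatorname{Cov}(\bar f(z_k),\bar g(z_0))$. For $d\in\{0,1\}$, define

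$$V_d=\frac1{2m}\sum_{t=1}^m\ \sum_{0<|h|\le2m}h^d\,(f_{t+h}-f_{t+h+4m})(g_t-g_{t+4m}).$$

For a record of length $T\ge11m$, let $\bar V_d$ be the average of $\lfloor T/(11m)\rfloor$ translates of $V_d$, spaced $11m$ apart.

**Lemma 1.** *For every $q$,*

$$\Big|\mathbb E\bar V_d-\sum_kk^d\gamma(k)\Big|\le C\|q\|^2,\qquad \operatorname{Var}\bar V_d\le \frac{Cm^{2d+1}}T.$$

*In the linear model, $C$ depends only on $f$, $g$, and bounds on $\|\Sigma_V\|$, on $\max_i\Sigma_W(i,i)$ and on the decay of $\|A^k\|$.*

*Proof.* Let $r$ be the law of the difference of two lags. It is symmetric, supported on $[-m,m]$, and bounded by $\|q\|^2$. For $h\ne0$, we have $\operatorname{Cov}(f_{t+h},g_t)=(r*\gamma)(h)$. Since $r$ has mass one and mean zero,

$$\sum_hh^d(r*\gamma)(h)=\sum_kk^d\gamma(k).$$

The mean of $V_d$ differs from the left side by the term $h=0$, which is $O(\|q\|^2)$, and by covariances at distances of at least $2m$, which contribute $O(m^2e^{-cm})$. As $\|q\|^2\ge1/(m+1)$, the first claim follows.

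Centering $f$ and $g$ does not change $V_d$. After centering,

$$\mathbb EV_d^2\le Cm^{2d-2}\sum|\mathbb E f_{t_1}g_{t_2}f_{t_3}g_{t_4}|,$$

with all four times in a window of length $9m$. Tuples with at most two distinct times contribute $O(m^2)$ to the sum.

For the other tuples, condition on the lags, and let $s_1,\dots,s_4$ be the latent times that are read. If $t_l$ is not repeated, the conditional expectation is $O(\exp(-c\min_{l'\ne l}|s_l-s_{l'}|))$. This follows from mixing in the categorical model, and from the Gaussian interpolation formula for covariances in the linear model. Summing over an unrepeated $t_l$ gives each value of $s_l$ total weight at most one. With four distinct times, the $s_l$ must form at most two clusters, which gives $O(m^2)$. With three distinct times, there are $O(m)$ choices of the repeated time, and the two remaining $s_l$ give $O(m)$. Hence $\mathbb EV_d^2\le Cm^{2d}$.

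Translates that are $u$ steps apart have covariance $O(m^{2d}e^{-cu})$. In the categorical model this is the mixing assumption. In the linear model, replacing $z_t$ by $\sum_{k<L}A^kv_{t-k}$ changes $V_d$ in $L^2$ by

$$O(m^{d+1}e^{-cL}),\tag{3}$$

and $L=um$ makes the two translates independent. Summing over $u$ proves the second claim. ∎

The proof also shows that the covariances of $f_t$ are summable uniformly in $q$. Sample means therefore have variance $O(1/T)$.

For Markov dynamics, the two sums in Lemma 1 determine the transition matrix.

**Lemma 2.** *Let $A$ be stable, let $\Sigma=\Gamma-A\Gamma A^T\succ0$, and let $\Gamma(k)=\Gamma(-k)^T=A^k\Gamma$ for $k\ge0$. Put $S=\sum_k\Gamma(k)$ and $M=\sum_kk\Gamma(k)$. Then $A$ is a smooth function of $(\Gamma,S,M)$. If $\Sigma=I$, then also*

$$S^{-1}=(I-A)^T(I-A),\qquad 2A-A^TA=I-S^{-1}+S^{-1}MS^{-1}.\tag{4}$$

*Proof.* Let $Z=(I-A)^{-1}$. Summing the series gives

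$$S=Z\Gamma+\Gamma Z^T-\Gamma=Z\Sigma Z^T,\qquad M=(Z^2-Z)\Gamma-\Gamma(Z^2-Z)^T=ZS-SZ^T.$$

These identities imply (4). Eliminating $Z^T$ shows that $Y=Z\Gamma$ solves

$$S\Gamma^{-1}Y+Y\Gamma^{-1}S=M+S+S\Gamma^{-1}S .$$

The eigenvalues of $S\Gamma^{-1}$ are positive. This Lyapunov equation therefore has a unique solution, which depends smoothly on its coefficients. ∎

## V. Algorithm and Main Results

### A. The Exponent of the Sample Complexity

**Definition 1.** The *lag moments* of a categorical model are the numbers

$$J_{\boldsymbol\ell,\mathbf d}=\sum_{h_2,\dots,h_k\in\mathbb Z}h_2^{d_2}\cdots h_k^{d_k}\,\kappa_{\boldsymbol\ell}(0,h_2,\dots,h_k),$$

for $k\ge1$ and integers $d_j\ge0$. The *weight* of this moment is $k-1+2\sum_jd_j$. The *exponent* $\alpha$ of two models with the same $p$ and $n$ is the least weight of a lag moment on which they differ.

If $\alpha=0$, the means differ, and a bounded number of samples suffices. If $\alpha=\infty$, all cumulants agree, because their Fourier transforms are analytic by (2). The observations then have the same law for every $q$. Theorem 1 covers the remaining cases.

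**Definition 2.** The lag distribution is *$\beta$-regular* if its Fourier transform satisfies $|\hat q(\omega)|\le C_0(1+m|\omega|)^{-\beta}$ on $[-\pi,\pi]$.

Uniform lags are $1$-regular. A sum of $\beta$ independent uniform lags on $\{0,\dots,\lfloor m/\beta\rfloor\}$ is $\beta$-regular.

**Theorem 1.** *Let two categorical models have exponent $1\le\alpha<\infty$. Let $q$ be $\beta$-regular, with $\beta\ge1$ and $4\beta>\alpha$. For all $m\ge C$ and all $T$, the two laws of $(x_1,\dots,x_T)$ satisfy*

$$1-\frac{Cm^\alpha}{T}\ \le\ \mathrm{TV}(\mathbb P_T,\mathbb P'_T)\ \le\ C\sqrt{\frac T{m^\alpha}}+\frac Cm .$$

*Thus the sample complexity of distinguishing the models is $\Theta(m^\alpha)$. The right-hand inequality needs only that the lag moments of weight below $\alpha$ agree.*

*Proof.* See Appendix A. ∎

Each extra factor in a cumulant multiplies the cost by $m$, and each extra power of a time difference multiplies it by $m^2$. Beyond $\beta>\alpha/4$, smoother lags do not raise the exponent.

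**Corollary 1.** *Under $1$-regular lags, in particular uniform lags, distinguishing any categorical model from the model with its latent chain reversed requires $\Omega(m^3)$ samples.*

*Proof.* Lag moments of weight below three have $\mathbf d=0$, and are unchanged by $\mathbf h\mapsto-\mathbf h$. ∎

### B. Learning Algorithm

The estimators in this subsection use $m$, but not $q$. They need no regularity of $q$.

**Theorem 2.** *Suppose that $T/m^3\to\infty$ and $\|q\|\to0$.*

*(a) In the categorical model, let $p=1$, and let the chain be finite and irreducible with positive holding probabilities. Suppose the laws $W_1(\cdot\mid z)$ are known and linearly independent. Then the transition matrix can be estimated with error $O_P(\sqrt{m^3/T}+\|q\|^2)$.*

*(b) In the linear model, let $(A,\Sigma_V,\Sigma_W)$ be an unknown point of a given compact parameter set. There is an estimator of $A$ that is consistent whenever*

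$$\Gamma_{ij}(0)\notin\{0\}\cup\{\Gamma_{ij}(k):k\ne0\}\quad\text{for all }i\ne j.\tag{5}$$

*Condition (5) holds for Lebesgue-almost all parameters.*

*Proof.* (a) Let $\xi_t$ be the centered vector of indicators of all states but one. Then $\mathbb E[\xi_{t+1}\mid z_t]=A\xi_t$ for a stable matrix $A$, and $(A,\pi)$ determines the transition matrix. A function of $z_1$ that is determined by $z_0$ is constant, by irreducibility and the holding probabilities. So $\Sigma\succ0$ in Lemma 2.

By linear independence, every indicator equals $\bar f$ for some $f$. Sample means therefore estimate $\pi$ and $\Gamma$, and Lemma 1 estimates $S$ and $M$. Lemma 2 gives the claim.

(b) Take $f(x)=g(x)=\cos(\sqrt r\,x)+\sin(\sqrt r\,x)$ for $r=1,2,\dots$. A Gaussian integral gives

$$\gamma(k)=\mathbb Ef_t\ \mathbb Eg_t\ \big(e^{r\Gamma_{ij}(k)}-1\big),$$

where both means are positive. By Lemma 1, we can consistently estimate every number $\sum_kk^d(e^{r\Gamma_{ij}(k)}-1)$ with $d\in\{0,1\}$. These numbers are continuous in the parameters.

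Polynomials in $e^u$ are dense in $C^1$ on compact intervals. The numbers therefore determine $\sum_kk^d\phi(\Gamma_{ij}(k))$ for every $C^1$ function $\phi$ with $\phi(0)=0$. Taking $\phi(u)=u$ gives $S$ and $M$. Bump functions give the size and the sum of each set $\{k:\Gamma_{ij}(k)=u\}$ with $u\ne0$.

A set of size one and sum zero is $\{0\}$. Under (5), any parameter with the same numbers thus has the same $\Gamma_{ij}(0)$ for $i\neq j$. It also has the same $\Gamma_{ii}(0)=\max_k\Gamma_{ii}(k)$, and hence the same $A$ by Lemma 2. By compactness, minimum-distance estimation in a metric for the product topology is consistent.

Finally, (5) excludes the zeros of countably many rational functions. None of them vanishes when $A=0$ and $\Sigma_V$ has no zero entry. ∎

Part (b) uses the fact that the lagged observations are Gaussian mixtures: the value of a conditional covariance marks the latent time difference that produced it. When $\Sigma_V=I$, covariances suffice and no genericity is needed. Below, $|\cdot|_\infty$ is the largest absolute entry, and $\operatorname{soft}_\delta(u)=\operatorname{sign}(u)(|u|-\delta)_+$ acts entrywise.

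> **Algorithm 1: Learning $A$ through unknown lags**
>
> **Input:** $x_1,\dots,x_T$, the range $m$, a bound $\rho<1$, a tolerance $\eta$.
>
> 1. Split the record into $\lceil C\log p\rceil$ equal segments. On the second half of each, compute $\bar V_0$ and $\bar V_1$ for all $(i,j)$, with $f(x)=g(x)=x$. Let $\hat S$ and $\hat M$ be the entrywise medians.
> 2. Let $\hat\Omega$ minimize $|\Omega\hat S-I|_\infty$ over matrices $\Omega$ with absolute row sums at most $4$. Put $F=I-\hat\Omega+\hat\Omega\hat M\hat\Omega^T$.
> 3. Set $\hat A=0$ and $\delta=1$. While $\delta>2\eta/(1-\rho)$, update
> $$\bar A\leftarrow\operatorname{soft}_\delta(\hat A),\qquad \hat A\leftarrow\tfrac12\big(F+\hat A^T\bar A+\bar A^T\hat A-\bar A^T\bar A\big),\qquad\delta\leftarrow\rho\delta+\eta .$$
>
> **Output:** $\operatorname{soft}_\delta(\hat A)$.

Step 2 is a linear program adapted from [15]. Step 3 takes $O(\log(1/\eta))$ iterations.

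**Theorem 3.** *In the linear model, let $p\ge2$, $\Sigma_V=I$ and $\max_i\Sigma_W(i,i)\le C_0$. Let the absolute row and column sums of $A$ be at most $\rho<1$. There is $C=C(\rho,C_0)$ with the following property. If*

$$T\ge C(m^3+\log p)\log p,\qquad \eta\ge C\Big(\sqrt{m^3\log p/T}+\|q\|^2\Big),$$

*then, with probability at least $1-1/p$, Algorithm 1 has entrywise error at most $4\eta/(1-\rho)$. It then returns the sign-sparsity pattern of $A$ whenever all nonzero entries exceed that bound in absolute value.*

*Proof.* Let $\epsilon=\sqrt{m^3\log p/T}+\|q\|^2$, and let $T'$ be the length of a half segment. By Lemma 1, each statistic in Step 1 has error $O(\epsilon)$ with probability at least $0.95$. Truncating as in (3) with $L=T'-m$ makes the segments independent. By Markov's inequality, it moves every statistic by at most $\epsilon$, except with probability $Cp^2(\log p)m^3e^{-cL}\le1/(20p)$. Hoeffding's inequality and a union bound then give $|\hat S-S|_\infty+|\hat M-M|_\infty\le C\epsilon$ with probability at least $1-1/p$.

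By (4), $S^{-1}$ is feasible in Step 2. Hence $|\hat\Omega S-I|_\infty\le C\epsilon$, and multiplying by $S^{-1}$ gives $|\hat\Omega-S^{-1}|_\infty\le C\epsilon$. The absolute row and column sums of $M$ are bounded in terms of $\rho$. So (4) gives $|F-(2A-A^TA)|_\infty\le\eta$.

We claim that Step 3 preserves $|\hat A-A|_\infty\le\delta$. Under this bound, $E=A-\bar A$ satisfies $|E|_\infty\le2\delta$ and $|A_{ij}|=|\bar A_{ij}|+|E_{ij}|$. Moreover,

$$A^TA-(\hat A^T\bar A+\bar A^T\hat A-\bar A^T\bar A)=(A-\hat A)^T\bar A+\bar A^T(A-\hat A)+E^TE.$$

The $(i,j)$ entry of the right side has absolute value at most

$$\delta\sum_k\big(|\bar A_{ki}|+|\bar A_{kj}|+|E_{ki}|+|E_{kj}|\big)\le2\rho\delta .$$

The new error is therefore at most $\rho\delta+\eta/2$, which proves the claim. The final thresholding has error at most $2\delta$ and preserves every zero of $A$. ∎

### C. Optimality and the Role of Feedback

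Corollary 1 shows that the exponent in Theorem 2(a) is optimal for every irreversible chain. The next result does the same for the linear model.

**Theorem 4.** *Suppose $|\sqrt{q_{\theta+1}}-\sqrt{q_\theta}|\le C_0m^{-3/2}$ for all integers $\theta$, as holds for $q_\theta\propto\sin^2(\pi\theta/m)$. In the linear model, every test between the latent process and its reversal has average error probability at least $\frac14e^{-CT/m^3}$.*

*In the class of Theorem 3, for large $p$, recovering the support of $A$ with probability $1/2$ requires $T\ge cm^3\log p$. This holds even if every nonzero entry equals $\rho$.*

*Proof.* See Appendix B. ∎

The reversed process has transition matrix $\Gamma(0)A^T\Gamma(0)^{-1}$, which generically differs from $A$ when $p\ge2$. Reversal preserves (5). So the condition $T/m^3\to\infty$ in Theorem 2(b) cannot be weakened. For a fixed edge strength, Theorem 3 is optimal up to constants when $\log p\le m^3$.

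Feedback changes the answer, since it carries each observation forward over a whole lag window.

**Theorem 5.** *In (1), let $B$ and $D$ be diagonal, with $B_{ii}>0$, $0\le D_{ii}<1$ and*

$$\max_i\sum_j|A_{ij}|+\max_i\frac{B_{ii}}{1-D_{ii}}<1.\tag{6}$$

*Let the lags be distributed as $\lfloor mU\rfloor$, where $U$ has a known density on $[0,1]$. For every support of $A$ and almost all parameter values, the off-diagonal sign-sparsity pattern of $A$ can be recovered with probability tending to one as $m\to\infty$ and $T/m\to\infty$.*

*Proof.* See Appendix C. ∎

## VI. Examples

We illustrate Theorem 1 by computing exponents exactly. No numerical experiments are reported.

### A. Markov Chains

Two distinct chains as in Theorem 2(a) differ in $\pi$, $S$ or $M$, by Lemma 2. These are lag moments of weights $0$, $1$ and $3$, up to a linear change of variables. So $\alpha\le3$, whatever the number of states. For an irreversible chain and its reversal, $\alpha=3$.

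### B. Parity Interactions

Let $y_t\in\{\pm1\}^{r+1}$ be i.i.d., with probabilities proportional to $1+\frac12\prod_iy(i)$. In model $j$, latent series $j$ is $y_{t-1}(j)$, and every other series $i$ is $y_t(i)$. Series $j$ is thus a noisy parity of the previous values of the other $r$ series. Each series is read through a binary symmetric channel with crossover probability $1/4$.

Any $r$ of the latent series are independent sequences of fair signs. Cumulants of order at most $r$ therefore agree with those of the fully independent model. The cumulant of order $r+1$ with one label from each series is nonzero at exactly one alignment of times. So the exponent between model $j$ and independence is $r$.

Models $j\ne j'$ differ by time shifts of single series. Such shifts preserve every lag moment with $\mathbf d=0$, but they move that alignment. The exponent between these models is therefore $r+2$. For sufficiently regular lags, detecting the interaction costs $\Theta(m^r)$ samples, and deciding which series is the effect costs $\Theta(m^{r+2})$.

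## VII. Conclusion

The cost of random lags is a power of their range, determined by the first lag moment that separates the candidate models. For the first-order dynamics of Section V-B, the power is three. Several questions remain.

- Theorem 1 concerns finite alphabets and a known lag distribution. An exponent formula for arbitrary Gaussian pairs, or for unknown lag distributions, is open.
- The estimators of Section V-B have a bias of order $\|q\|^2$, so they are designed for long lags. We have not determined the optimal dependence on the accuracy or on the mixing time.
- Theorem 5 is an upper bound for diagonal feedback. General feedback, and the passage from $m$ to $m^3$ as $B\to0$, are not treated.

## Appendix A: Proof of Theorem 1

Primes refer to the second model, and $\Delta$ denotes the primed value minus the unprimed value. The two models share the mean $\bar\nu$. Since $\beta\ge1$, Parseval's identity gives

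$$\|q\|^2\le C/m,\qquad\sum_\theta(q_{\theta+1}-q_\theta)^2\le C/m^2.\tag{7}$$

Let $\kappa^\mu$ denote the cumulants of the process $\mu$.

**Lemma 3.** *For each $k\ge2$,*

$$\sum_{\mathbf h}\kappa^\mu_{\boldsymbol\ell}(0,\mathbf h)^2\le Cm^{1-k},\qquad\sum_{\mathbf h}\big(\Delta\kappa^\mu_{\boldsymbol\ell}(0,\mathbf h)\big)^2\le Cm^{-\alpha}.$$

*Proof.* The Fourier transform of $\kappa^\mu_{\boldsymbol\ell}(0,\cdot)$ is $\hat\kappa(\omega)\prod_{j=1}^k\hat q(\omega_j)$, where $\omega_j\in[-\pi,\pi]$ and $\sum_j\omega_j\equiv0$ modulo $2\pi$. Any $k-1$ of the frequencies can serve as integration variables. As $\hat\kappa$ is bounded, Parseval's identity and (7) give the first inequality. They also give the second when $k>\alpha$.

Let $k\le\alpha$. The derivatives of $\hat\kappa$ at zero are lag moments, up to powers of $i$. Hence $|\Delta\hat\kappa(\omega)|^2\le C\max_j|\omega_j|^{\alpha-k+1}$. Consider the region $|\omega_1|\ge|\omega_2|\ge\cdots$; the other orderings are treated in the same way. Here $|\omega_1|\le(k-1)|\omega_2|$, so the integral of the squared transform is at most

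$$C\|q\|^{2(k-2)}\int|\omega_2|^{\alpha-k+1}(1+m|\omega_2|)^{-4\beta}\,d\omega_2\le Cm^{-(k-2)}m^{-(\alpha-k+2)}.$$

The last step uses $4\beta>\alpha\ge\alpha-k+2$. ∎

### The test

Put $\epsilon=m^{-(\alpha-1)/2}$. Choose a lag moment $J_{\boldsymbol\ell,\mathbf d}$ of weight $\alpha$ with $\Delta J\ne0$. Define

$$f_1(t)=m^{-1/2}\mathbf 1\{1\le t\le m\},\qquad f_j(t)=m^{-1/2}(t/m)^{d_j}\mathbf 1\{|t|\le3m\}\quad(2\le j\le k).$$

Let $g_j(s)=\sum_\theta q_\theta f_j(s+\theta)$, and put

$$Z_j=\sum_tf_j(t)(\mu_t-\bar\nu)(\ell_j)=\sum_sg_j(s)(\nu_s-\bar\nu)(\ell_j).$$

The function $g_1$ is supported in $[-m,m]$ and sums to $m^{1/2}$. For $j\ge2$ and $|s|\le2m$, $g_j(s)$ is $m^{-1/2-d_j}$ times a monic polynomial of degree $d_j$. Lag moments of order $k$ and lower degree agree. With (2), this gives

$$\Delta\operatorname{cum}(Z_1,\dots,Z_k)=\epsilon\,\Delta J+O(e^{-cm}).$$

By (2), every fixed moment of the $Z_j$ is bounded. A cumulant is a fixed polynomial in moments. So some $I\subseteq\{1,\dots,k\}$ has $|\Delta\mathbb E\prod_{j\in I}Z_j|\ge c\epsilon$.

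Let $\xi_t(i,b)=\mathbf 1\{x_t(i)=b\}-\bar\nu(i,b)$, and define the statistic

$$V=\sum_{(t_j)_{j\in I}\ \mathrm{distinct}}\ \prod_{j\in I}f_j(t_j)\,\xi_{t_j}(\ell_j).$$

By conditional independence, $\mathbb EV$ is $\mathbb E\prod_IZ_j$ with the terms that repeat a time removed. The coefficients of the removed terms have $\ell^2$ norm $O(m^{-1/2})$.

On the window $[-3m,3m]$, Lemma 3 shows that each cumulant tensor of $\mu$ of order at least two has $\ell^2$ norm $O(1)$. Its difference between the models has norm $O(\epsilon)$. Central moment tensors are sums of tensor products of these, so their differences also have norm $O(\epsilon)$. By Cauchy–Schwarz, $|\Delta\mathbb EV|\ge c\epsilon-Cm^{-1/2}\epsilon\ge c\epsilon/2$.

By inclusion–exclusion, $V$ is a fixed polynomial in the sums $\sum_t\prod_{j\in I'}f_j(t)\xi_t(\ell_j)$ with $I'\subseteq I$. These sums are bounded when $|I'|\ge2$. When $I'=\{j\}$, the sum is $Z_j$ plus $O(m)$ conditionally independent centered terms of size $O(m^{-1/2})$, so it has bounded moments. Thus $\mathbb EV^2\le C$ in both models.

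Average $\lfloor T/(8m)\rfloor$ translates of $V$, spaced $8m$ apart. By mixing, the average has variance $O(m/T)$. Thresholding it midway between its two means gives total error probability at most $Cm/(T\epsilon^2)=Cm^\alpha/T$. This proves the left inequality of Theorem 1, which is trivial for $T<8m$.

### The converse

Call $(t,i)$ a site. Let $P_\mu$ be the product law on sites with symbol probabilities $\mu$, the symbol $0$ taking the remaining mass. Then $\mathbb P_T=\mathbb EP_\mu$.

**Case 1: $\alpha=1$.** By convexity, the bound $\mathrm{KL}\le\chi^2$ at each site, (2) and (7),

$$\mathrm{KL}(\mathbb P_T\,\|\,P_{\bar\nu})\le C\sum_{t,\ell}\operatorname{Var}\mu_t(\ell)\le CT/m.$$

The same holds for $\mathbb P'_T$, and Pinsker's inequality finishes this case.

**Case 2: $\alpha\ge2$.** We may assume $T\le m^\alpha$. Introduce variables $\zeta_t(\ell)$ for $1\le t\le T$, and set $\zeta_t=0$ for other $t$. Since $P_\mu$ is a polynomial in $\mu$, we can define, for any power series $\Phi(\zeta)$,

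$$\mathcal L[\Phi]=\Phi(\partial_\mu)P_\mu\big|_{\mu=0}.$$

Taylor's formula gives $\mathcal L[Re^{\langle\zeta,\mu\rangle}]=R(\partial_\mu)P_\mu$.

To measure functions of $\zeta$, let the $\zeta_t(\ell)$ be independent circular complex Gaussians of variance $(n+1)/\underline W$. Write $\|\cdot\|_r$ for the resulting $L^r$ norms, and $\|\cdot\|_{\ell^1}$ for the total mass of a complex measure. Distinct monomials in $\zeta$ are orthogonal. By hypercontractivity [16, Ch. 5], a polynomial $R$ of degree at most $N$ satisfies $\|R\|_r\le C(r,N)\|R\|_2$.

**Lemma 4.** *If all symbol probabilities under $P_\mu$ are at least $\underline W$, and $R$ is entire, then*

$$\big\|\mathcal L[Re^{\langle\zeta,\mu\rangle}]\big\|_{\ell^1}\le\|R\|_2 .$$

*Proof.* Two derivatives at one site annihilate $P_\mu$. Any other monomial multiplies $P_\mu$ by a product, over distinct sites, of the scores

$$\psi_{t,i,b}=\frac{\mathbf 1\{x_t(i)=b\}}{P_\mu(x_t(i)=b)}-\frac{\mathbf 1\{x_t(i)=0\}}{P_\mu(x_t(i)=0)}.$$

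Under $P_\mu$, the scores are centered and independent across sites. At one site, their covariance matrix has norm at most $(n+1)/\underline W$. So the density of $R(\partial_\mu)P_\mu$ with respect to $P_\mu$ has $L^2(P_\mu)$ norm at most $\|R\|_2$. Apply Cauchy–Schwarz. ∎

Put $\lambda_s=\sum_\theta q_\theta\zeta_{s+\theta}$, which vanishes unless $-m<s\le T$. By (7),

$$\|\lambda_s(\ell)\|_r\le C_rm^{-1/2},\qquad\|\lambda_{s+h}(\ell)-\lambda_s(\ell)\|_r\le C_r|h|/m.\tag{8}$$

Let $\Psi(\lambda)=\mathbb E\exp\sum_s\lambda_s\cdot\nu_s$, the expectation being over the chain. Then $\mathbb P_T=\mathcal L[\Psi]$. Write $\lambda_{\le a}$ and $\lambda_{>a}$ for $\lambda$ with the other times set to zero. The hybrids

$$H_a=\Psi'(\lambda_{\le a})\,\Psi(\lambda_{>a}),\qquad -m\le a\le T,$$

pass from $H_{-m}=\Psi$ to $H_T=\Psi'$. We will construct polynomials $R_a$ that play the role of $\Psi'/H_a$.

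Set $N=4\alpha+4$ and $L=\lceil\log^2m\rceil$, so that $e^{-cL}$ is smaller than every power of $1/m$. Define

$$K(\lambda)=\sum_{k=2}^N\frac1{k!}\sum_{\boldsymbol\ell}\ \sum_{\operatorname{diam}(\mathbf s)\le L}\kappa_{\boldsymbol\ell}(\mathbf s)\prod_{j}\lambda_{s_j}(\ell_j),$$

$$G_a=K'(\lambda)-K'(\lambda_{\le a})-K(\lambda_{>a}).$$

Then $G_T=0$ and $G_{-m}=K'-K$.

Expand $G_{-m}$ in the variables $\zeta$. For $b\ge1$, let $Y_b$ collect its monomials whose earliest time lies in $((b-1)m,bm]$. Each monomial spans at most $m+L\le2m$ time steps. So the $Y_b$ within one residue class modulo $3$ are mutually independent. Let $b(a)$ be the least $b\ge1$ with $(b-1)m\ge a+m$, and put

$$X_a=G_a-\sum_{b\ge b(a)}Y_b .$$

**Lemma 5.** *We have $\sum_b\|Y_b\|_2^2\le CT/m^\alpha$. Moreover, $\|Y_b\|_2$ and $\|X_a\|_2$ are $O(m^{-1/2})$, uniformly in $a$ and $b$.*

*Proof.* Removing the restriction on the diameter changes $G_{-m}$ by $O((T+m)e^{-cL})$ in norm. Without the restriction, its part of degree $k$ is

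$$\frac1{k!}\sum_{\boldsymbol\ell,\mathbf t}\Delta\kappa^\mu_{\boldsymbol\ell}(\mathbf t)\prod_j\zeta_{t_j}(\ell_j).$$

By Lemma 3, the monomials with a given earliest time have total squared norm $O(m^{-\alpha})$. Since $\alpha\ge2$, this proves both claims about $Y_b$.

A $\zeta$-monomial whose times all exceed $a+m$ arises only from $\lambda_{>a}$. It therefore has the same coefficient in $G_a$ as in $G_{-m}$. So $X_a$ consists of the $\zeta$-monomials of $G_a$ with earliest time at most $(b(a)-1)m<a+2m$. Let $G_a^*$ be the sum of the $\lambda$-monomials of $G_a$ with earliest time at most $a+2m$. Then $X_a$ is an orthogonal projection of $G_a^*$, and it suffices to bound $G_a^*$.

Every $\lambda$-monomial of $G_a$ contains a time greater than $a$. By (2) and (8), the terms of $G_a^*$ of degree at least three contribute $O(m\cdot m^{-3/2})$. The quadratic terms with earliest time at most $a$ contribute $O(1/m)$. With $Q(h)=(\Delta\kappa_{\ell\ell'}(0,h))_{\ell,\ell'}$, the remaining terms are

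$$\sum_{a<s\le a+2m}\Big(\tfrac12\lambda_s^TQ(0)\lambda_s+\sum_{h=1}^L\lambda_s^TQ(h)\lambda_{s+h}\Big).$$

By (8), replacing $\lambda_{s+h}$ by $\lambda_s$ costs $O(m\cdot m^{-1/2}\cdot m^{-1})$. Each summand then becomes $\frac12\lambda_s^T\big(\sum_{|h|\le L}Q(h)\big)\lambda_s$. The matrix here is $O(e^{-cL})$, because the lag moments of weight one agree. ∎

Let $\exp_N(u)=\sum_{j\le N}u^j/j!$, and define

$$\Pi_a=\prod_{b\ge b(a)}\exp_N(Y_b),\qquad R_a=\exp_N(X_a)\,\Pi_a .$$

Then $R_T=1$ and $R_{-m}=\Pi_{-m}$.

**Lemma 6.** *We have $\|\Pi_a\|_4\le C$ and $\|R_{-m}-1\|_2^2\le CT/m^\alpha$.*

*Proof.* The function $\exp_N(Y_b)^6-1$ is a fixed polynomial in $Y_b$ with no constant term. Orthogonality and hypercontractivity give

$$\|\exp_N(Y_b)\|_{12}^{12}=1+\|\exp_N(Y_b)^6-1\|_2^2\le1+C\|Y_b\|_2^2 .$$

Apply Hölder's inequality across the three residue classes, and independence within each. By Lemma 5, $\|\Pi_a\|_4^4\le\exp(CT/m^\alpha)$. Since $R_{-m}$ has constant term one, $\|R_{-m}-1\|_2^2=\|R_{-m}\|_2^2-1$. Both claims now follow from $T\le m^\alpha$. ∎

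**Lemma 7.** *For $-m<a\le T$,*

$$\big\|\mathcal L[R_{a-1}H_{a-1}-R_aH_a]\big\|_{\ell^1}\le Cm^{-\alpha-1}.$$

*Proof.* Let $Y=Y_{b(a-1)}$ if $b(a-1)<b(a)$, and $Y=0$ otherwise. Then $R_{a-1}=U_-\Pi_a$ and $R_a=U_+\Pi_a$, where

$$U_-=\exp_N(X_{a-1})\exp_N(Y),\qquad U_+=\exp_N(X_a).$$

Put $\delta=X_{a-1}+Y-X_a=G_{a-1}-G_a$. It consists of the terms of $K'$ with latest time $a$, minus the terms of $K$ with earliest time $a$.

Take the two chains independent, and condition on $y=\big((z'_s)_{s<a-L},(z_s)_{s>a+L}\big)$. Define

$$F_+=\mathbb E\Big[\exp\Big(\sum_{s=a-L}^{a}\lambda_s\cdot(\nu'_s-\bar\nu)+\sum_{s=a+1}^{a+L}\lambda_s\cdot(\nu_s-\bar\nu)\Big)\ \Big|\ y\Big].$$

Define $F_-$ in the same way, with $\nu_a$ in place of $\nu'_a$. Consider the sequence that equals $\nu'$ before $a-L$, equals $\bar\nu$ on $[a-L,a+L]$, and equals $\nu$ afterwards. Let $\mu(y)$ be its convolution with $q$. All its symbol probabilities are at least $\underline W$, and

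$$R_{a-1}H_{a-1}-R_aH_a=\mathbb E_y\big[\Pi_a\,(U_-F_--U_+F_+)\,e^{\langle\zeta,\mu(y)\rangle}\big].$$

By Lemmas 4 and 6 and Cauchy–Schwarz, it suffices to prove, uniformly in $y$, that

$$\|U_-F_--U_+F_+\|_4\le Cm^{-N/4}.\tag{9}$$

Let $\sigma=\sum_{|s-a|\le L}\sum_\ell|\lambda_s(\ell)|$. Let $\mathcal G$ be the event that $\sigma$, $|X_{a-1}|$, $|X_a|$ and $|Y|$ are all at most $m^{-1/4}$. Each of these has $L^r$ norm $O(Lm^{-1/2})$ for every $r$. So the probability of $\mathcal G^c$ is smaller than every power of $1/m$.

The $U_\pm$ have bounded moments. So do the $F_\pm$, which are averages of exponentials of Gaussians with variance $O(L^2/m)$. The contribution of $\mathcal G^c$ to (9) is therefore negligible.

Now work on $\mathcal G$. The function $u\mapsto\log F_\pm(u\lambda)$ is analytic and bounded by one for $|u|\sigma\le1/3$. By Cauchy's estimate, $\log F_\pm$ is within $O(\sigma^{N+1})$ of its Taylor polynomial of degree $N$.

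The Taylor polynomial of $\log F_+-\log F_-$ has the same form as $\delta$, with cumulants conditioned on $y$. It also has a linear term, whose coefficient $\mathbb E[\nu'_a-\nu_a\mid y]$ is $O(e^{-cL})$. Every tuple of times that occurs contains $a$. If the tuple has diameter above $L/2$, its conditional and unconditional cumulants are both $O(e^{-cL})$, by (2). Otherwise it lies at least $L/2$ away from the conditioned states, and the two cumulants differ by $O(e^{-cL})$, by mixing. Consequently,

$$F_+=F_-e^{\delta}+O(m^{-N/4}).$$

Taylor's formula for the exponential also gives $U_-=U_+e^\delta+O(m^{-N/4})$. All these factors are bounded on $\mathcal G$, so (9) follows. ∎

We can now finish the proof. Since $R_T=1$,

$$\mathbb P'_T-\mathbb P_T=\mathcal L[R_TH_T-R_{-m}H_{-m}]+\mathcal L[(R_{-m}-1)\Psi].$$

The first term telescopes into $T+m\le2m^\alpha$ steps, so its $\ell^1$ norm is $O(1/m)$ by Lemma 7. The second has norm $O(\sqrt{T/m^\alpha})$ by Lemmas 4 and 6. This proves Theorem 1. ∎

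## Appendix B: Proof of Theorem 4

Adding independent noise cannot help a test, so we may take $\Sigma_W=\sigma^2I$.

**A coupling.** The chain $z$ is geometrically ergodic and has a one-step minorization on every ball. Nummelin splitting [17, Chs. 5 and 15] makes it a stationary regenerative process. Its cycle length has an exponential moment and equals one with positive probability.

Let $\tau_s$ be the length of the cycle containing $s$, and let $s^*$ be the mirror image of $s$ in that cycle. Put $z'_s=z_{s^*}$. This is the stationary regenerative process built from reversed cycles, so it has the law of $(z_{-s})$.

Let $\omega_s$ record the cycle containing $s$ and the position of $s$ in it. This stationary chain is aperiodic, with exponential return times to an atom. It is therefore geometrically strongly mixing. Davydov's covariance inequality [18] gives, for $r>2$,

$$\operatorname{Var}\sum_sc_s\,g(\omega_s)\le C_r\|g(\omega_0)\|_r^2\sum_sc_s^2.\tag{10}$$

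In this appendix, norms refer to the law of the chain.

**One observation.** Fix a coordinate $i$ and a point $x\in\mathbb R$. Let $\phi_s$ be the $N(z_s(i),\sigma^2)$ density at $x$, and let $a_s=q_{-s}$. The conditional densities of $x_0(i)$ under the two processes are

$$\mu=\sum_sa_s\phi_s,\qquad\mu'=\sum_sa_s\phi_{s^*}=\sum_sa_{s^*}\phi_s.$$

A Gaussian integral gives

$$b_r:=\|\phi_0\|_r=c_r\exp\Big(-\frac{x^2}{2(\sigma^2+r\Gamma_{ii}(0))}\Big).$$

Let $F_s$ be the sum of $\phi_u-\phi_{u^*}$ over the times $u\le s$ in the cycle of $s$. It vanishes at the end of each cycle. Let $G_s=\tau_s^2(\phi_s+\phi_{s^*})$. Fix a small $\epsilon>0$, and put $b=b_{2+2\epsilon}$. Note that $|F_0|\le\sum_u\phi_u\mathbf 1\{\tau_0>|u|\}$. By Hölder's inequality, $\phi_0$, $F_0$ and $G_0$ have $L^{2+\epsilon}$ norms at most $Cb$, and $\mathbb EG_0\le Cb_{1+\epsilon}$.

Summation by parts gives $\mu-\mu'=\sum_s(a_s-a_{s+1})F_s$, which has mean zero. The assumption on $q$ gives $a_s\le C/m$ and $|a_s-a_{s+1}|\le C/m^2$. By (10) and Chebyshev's inequality,

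$$\mathbb E(\mu-\mu')^2\le\frac{Cb^2}{m^3},\qquad\Pr(\mu<b_1/2)\le\frac{Cb^2}{mb_1^2}.$$

When $\mu\ge b_1/2$, use $(\sqrt\mu-\sqrt{\mu'})^2\le2(\mu-\mu')^2/b_1$. Otherwise, use the triangle inequality in the form

$$(\sqrt\mu-\sqrt{\mu'})^2\le\sum_s(\sqrt{a_s}-\sqrt{a_{s^*}})^2\phi_s\le\frac C{m^3}\sum_{s=-m}^0G_s.\tag{11}$$

The last sum has mean at most $Cmb_{1+\epsilon}$ and variance at most $Cmb^2$. Split it into its mean and its fluctuation, and apply Cauchy–Schwarz on the event $\{\mu<b_1/2\}$. Altogether,

$$\mathbb E(\sqrt\mu-\sqrt{\mu'})^2\le Cm^{-3}\,b^2\,b_{1+\epsilon}/b_1^2 .$$

At $\epsilon=0$, the right side is a decaying Gaussian in $x$. It is therefore integrable for small $\epsilon$. Thus $h=1-\int\sqrt{\mu\mu'}\,dx$ satisfies $\mathbb Eh\le Cm^{-3}$.

Integrating (11) gives $\|h\|_4\le Cm^{-2}$, so $\Pr(h>1/2)\le Cm^{-8}$. Joint concavity of the affinity $\int\sqrt{\mu\mu'}$ and Jensen's inequality give

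$$-\log(1-h)\le\sum_sa_s\frac{(z_s(i)-z'_s(i))^2}{8\sigma^2},$$

which is bounded in $L^2$. Hence $\mathbb E[-\log(1-h)]\le2\mathbb Eh+Cm^{-4}\le Cm^{-3}$.

**The whole record.** Given the coupled paths, both observation laws are product laws. By concavity and Jensen's inequality again, the affinity of the unconditional laws is at least

$$\mathbb E\prod_{t,i}(1-h_{t,i})\ge e^{-CT/m^3}.$$

The average error of any test is at least one quarter of the squared affinity. This proves the first claim.

For the second claim, take $\Sigma_W=I$. Let $A$ consist of $\lfloor p/3\rfloor$ disjoint directed triangles of weight $\rho$, with independent uniform orientations. Each block has covariance $I/(1-\rho^2)$, so its two orientations are time reversals of each other. The blocks are independent. Every estimator therefore succeeds with probability at most $(1-\frac14e^{-CT/m^3})^{\lfloor p/3\rfloor}$. This tends to zero as $p\to\infty$ if $T\le m^3\log p/(2C)$. ∎

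## Appendix C: Proof of Theorem 5

Let $\mathsf L$ be the backward shift, and put $e_t=w_t+z_{t-\Theta_t}-q(\mathsf L)z_t$. The pairs $(v_t,e_t)$ are martingale differences, and $v_t$ is uncorrelated with $e_t$. The covariance of $e_t$ is $\Sigma_W+\Lambda_m$. Here $\Lambda_m$ is diagonal, with entries $\operatorname{Var}z_t(i)-\operatorname{Var}(q(\mathsf L)z_t(i))$. Eliminating $z$ gives the recursion that underlies the covariance equations of [1]:

$$\big[(I-A\mathsf L)(I-D\mathsf L)-B\mathsf Lq(\mathsf L)\big]x_t=q(\mathsf L)v_t+(I-A\mathsf L)e_t.\tag{12}$$

**Stability.** The lag $\Theta_t$ is independent of $(z_s)_{s\le t}$, so $\|z_{t-\Theta_t(i)}(i)\|_4\le\max_\theta\|z_{t-\theta}(i)\|_4$. Substitute $x=(I-D\mathsf L)^{-1}(z_{t-\Theta_t}+w_t)$ into the equation for $z$. By Minkowski's inequality and (6), the resulting recursion is a contraction in the largest coordinatewise $L^4$ norm.

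There is therefore a stationary solution, with fourth moments bounded uniformly in $m$. Two solutions that share their noises and lags for $t$ steps differ by $O(e^{-ct/m})$ in $L^4$. By (6) and a Neumann series, the inverse of the filter on the left of (12) has coefficients $\Phi_k$ with $\sum_ke^{ck/m}\|\Phi_k\|\le C$.

**The estimator.** Define

$$X_0=\frac1{\sqrt m}\sum_{t=1-m}^0x_t,\qquad X_1=\frac1{\sqrt m}\sum_{t=m+1}^{2m}x_t,\qquad X_2=\frac1{\sqrt m}\sum_{t=m+1}^{2m}q(\mathsf L)x_{t-1},$$

and let $C_j=\mathbb E[X_jX_0^T]$. By Burkholder's inequality and the preceding bounds, each $X_j$ is bounded in $L^4$. It changes by $O(e^{-ck})$ in $L^4$ when the noises and lags before time $-km$ are resampled. Averaging translates spaced $3m$ apart thus gives estimates $\hat C_j=C_j+O_P(\sqrt{m/T})$.

Sum (12) over $m<t\le2m$. The right side involves only martingale differences at positive times, so it is uncorrelated with $X_0$. Hence

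$$(I-A)(I-D)C_1=BC_2+O(m^{-1/2}).$$

If $C_1$ has an invertible limit, it follows that

$$\hat C_2\hat C_1^{-1}=B^{-1}(I-A)(I-D)+O_P\big(\sqrt{m/T}+m^{-1/2}\big).$$

The off-diagonal entries of the limit have the signs of $-A$. Thresholding at the square root of the error rate recovers them.

**Generic invertibility.** The spectral densities of $z$ and $x$ are bounded uniformly in $m$. Also $\hat q\to0$ in measure, since $\|q\|\to0$. Every limit point $\Lambda$ of $\Lambda_m$ therefore equals the diagonal of the covariance of

$$(I-A\mathsf L)^{-1}\big(v_t+B\mathsf L(I-D\mathsf L)^{-1}e_t\big),$$

computed with $\operatorname{Cov}(e_t)=\Sigma_W+\Lambda$. By (6), this is a contractive affine equation in $\Lambda$. So $\Lambda_m$ converges to an analytic function of the parameters.

Since $\hat q(u/m)\to\mathbb Ee^{-iuU}$, the spectral density of $x$ at frequency $u/m$ converges to a bounded matrix function $f(u)$. Dominated convergence gives

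$$C_1\to\frac1{2\pi}\int_{\mathbb R}f(u)\,e^{2iu}\,\frac{\sin^2(u/2)}{(u/2)^2}\,du .$$

For a fixed support of $A$, this limit is analytic on the connected parameter set given by (6). It remains to find one point at which it is invertible.

Take $A=D=0$, $B=I/2$ and $\Sigma_V=\Sigma_W=I$. The coordinates decouple, and

$$x_t=\sum_{k\ge0}2^{-k}(\mathsf Lq(\mathsf L))^k\big(q(\mathsf L)v_t+e_t\big)$$

has nonnegative coefficients. Let $S_k$ be a sum of $k$ independent copies of $\Theta+1$. Keeping only the contribution of $e_s$ for $-m<s\le0$ gives

$$C_1(i,i)\ge\frac1m\sum_{s=1-m}^0\ \sum_k2^{-k}\Pr(m<s+S_k\le2m).$$

The steps lie in $[1,m]$, so each walk visits $(m,2m]$. With probability at least $1/2$, it does so within a number of steps that does not depend on $m$. Thus the limit of $C_1$ is diagonal and positive at this point. Its determinant is a nonzero analytic function of the parameters, and vanishes only on a null set. ∎
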